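\documentclass[letterpaper,onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{The Spectral Wedge of the $\theta$-Neuron in Ornstein-Uhlenbeck Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fokker-Planck eigenvalues of a $\theta$-neuron with Ornstein-Uhlenbeck
input were found numerically to form wedges, with tips at the multiples of
$-1/\tau_c$. We ask whether these wedges can close onto the real axis, and how
wide they open. For every mean input, every positive noise amplitude and every
correlation time $\tau_c>0$, we prove that the tips are the only real
eigenvalues. We also prove that, far from the origin, the outer edge of the
spectrum opens at exactly $120^\circ$. Thus every mode that is not inherited
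from the noise oscillates, however far below threshold the neuron operates.
The proofs treat the eigenvalues as resonances of two oscillators with a cubic
coupling.
\end{abstract}

\maketitle

After a stimulus changes, a population of neurons relaxes through the
eigenmodes of its Fokker-Planck operator. For the leaky integrate-and-fire
(LIF) neuron in white noise, the eigenvalues solve a scalar characteristic
equation. The slow modes are found to be real at low input and to become
oscillatory only as the input grows \cite{Mattia,Falorsi}. Naundorf, Geisel
and Wolf \cite{NGW} computed the spectrum of a model with both a dynamical
spike and correlated input, the $\theta$-neuron \cite{EK} in
Ornstein-Uhlenbeck noise. They saw a row of wedges, one for each relaxation
rate of the noise, and read the cut-off frequency of the neuron from the
imaginary parts of the eigenvalues next to the tips. Their picture raises two
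questions. Do the wedges close when the input is lowered, so that this
frequency vanishes? And what fixes their opening angle? Other work on the
model gives stationary rates and response functions, by expansion or
numerically \cite{BrunelLatham,NGW2,Franzen}. General theorems on related
hypoelliptic operators confine the spectrum only to a cusp, which is wider
than any wedge \cite{Cusp}. We know of no result on either question. In this
letter we show that the wedges never close, and that the asymptotic opening
angle of the spectrum does not depend on any parameter.

The model is
\[
\tau\dot\theta=1-\cos\theta+(I_0+\sigma\sqrt\tau z)(1+\cos\theta),\qquad
\tau_c\dot z=-z+\eta(t),
\]
with unit Gaussian white noise $\eta$. The density $P(\theta,z,t)$ of an
ensemble obeys $\partial_tP=\hat LP$, where
\[
\hat LP=-\partial_\theta(\dot\theta P)+\tau_c^{-1}\partial_z(zP)
+\tfrac12\tau_c^{-2}\partial_z^2P ,
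\]
and the firing rate is $\nu=2\tau^{-1}\int P(\pi,z)\,dz$. We take $P$ periodic
in $\theta$ with $e^{\tau_cz^2/2}P\in L^2$, the space of the Fourier-Hermite
expansion used in \cite{NGW}. For all $\tau,\tau_c,\sigma>0$ and all real
$I_0$, the spectrum of $\hat L$ is discrete and has the following properties.

\medskip
\noindent\textbf{(A)} \emph{The real eigenvalues are exactly $-m/\tau_c$,
$m=0,1,2,\dots$, and they are algebraically simple. An eigenfunction with
$\Im\lambda>0$ contains only the harmonics $e^{-in\theta}$ with $n\ge1$.}

\smallskip
\noindent\textbf{(B)} \emph{For every $\epsilon>0$, only finitely many
eigenvalues satisfy $|\arg\lambda|\le2\pi/3-\epsilon$.}

\smallskip
\noindent\textbf{(C)} \emph{For every $\epsilon>0$ and all sufficiently large
$r$, each of the two discs $|\lambda-re^{\pm2\pi i/3}|<\epsilon r$ contains an
eigenvalue.}
\medskip

By (A), every mode other than a tip is a damped wave that travels in the
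direction of firing. By (B) and (C), the outer edge of the spectrum follows
two rays $120^\circ$ apart, and
$\limsup_{|\lambda|\to\infty}|\Im\lambda/\Re\lambda|=\sqrt3$. The scale at
which this sets in may depend on the parameters.

Several tools are borrowed. The flow of a $\theta$-neuron consists of
M\"obius maps \cite{Marvel}. The resulting splitting into two holomorphic
sectors, and its Fourier realization, were used for products of independent
random matrices by Comtet, Texier and Tourigny \cite{CTT}, following Frisch
and Lloyd \cite{FL}. Our proof of (A) adapts complex scaling \cite{ABC} and
Simon's argument against embedded eigenvalues \cite{Simon}. The proof of (B)
uses the deformations of Sj\"ostrand and Zworski \cite{SZ}. Deducing the
existence of eigenvalues from a trace formula, as in (C), is an idea from the
theory of resonances \cite{SjTrace}. Below, $c$ and $C$ denote positive
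constants that may change from line to line.

We begin by scaling out the inessential parameters. With
$\kappa=(2\sigma^2)^{1/3}$, put
\[
V=\kappa^{-1}\tan\tfrac\theta2,\qquad
J=\kappa^{-2}(I_0+\sigma\sqrt\tau z),\qquad
I=\kappa^{-2}I_0,\qquad \gamma=\tau/(\kappa\tau_c),
\]
and measure time in units of $\tau/\kappa$. Then $\dot V=V^2+J$. From now on
$\theta$ means $2\arctan V$. This is a M\"obius change of $e^{i\theta}$ and
does not affect (A). After multiplying densities by $e^{\tau_cz^2/2}$, the
noise part of $\hat L$ becomes $-N$, where
\[
N=-\tfrac14\gamma^2\partial_J^2+(J-I)^2-\tfrac12\gamma
\]
has the simple eigenvalues $m\gamma$ and Hermite eigenfunctions $\varphi_m$.

The $\theta$-average of a density evolves by $e^{-tN}$, which accounts for the
tips. Densities whose average vanishes for every $J$ form an invariant
subspace. We write them as $\partial_\theta[\psi(-\theta,J)]$. Since
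$\dot\theta$ is even in $\theta$,
\[
\partial_t\psi=(V^2+J)\partial_V\psi-N\psi
\]
modulo functions of $J$ alone. For any input the flow of $\dot V=V^2+J$ is a
M\"obius map $M$, so positive and negative harmonics of $\psi$ evolve
separately. The two sectors are complex conjugate, and we keep the first. Let
$\mathcal D$ be the space of functions $\psi=\sum c_nw^n$, modulo constants,
with $\|\psi\|^2=\sum_{n\ge1}n|c_n|^2$. Here $w=(1+iV)/(1-iV)$ ranges over the
unit disc as $V$ ranges over the upper half plane. We call the evolution on
$L^2(\RR;\mathcal D)$ $S_t$, and its generator $L_+$.

Consider first a single continuous input path $J(s)$, $0\le s\le t$, and put
$\mathcal C[J]\psi=\psi\circ M$. We allow complex paths with $\Im J\ge0$. Then
$M$ maps the disc into itself, and $\|\mathcal C\|\le1$ because
$\pi\|\psi\|^2$ is the area integral of $|\psi'|^2$. The dilation $V\to tV$ is
unitary on $\mathcal D$ and replaces the path by $Q(s)=t^2J(ts)$ on $[0,1]$.
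If $\Im Q\ge b$ with $0<b\le1$, then for every $l\ge0$
\begin{equation}
\|\partial_\theta^l\,\mathcal C[Q]\|\le C_l\,b^{-l-1}e^{C_l\|Q\|_1}.
\label{smooth}
\end{equation}
To see this, write $V=-Y'/Y$ with $Y''+QY=0$ and $|Y|^2+|Y'|^2=1$ at $s=0$.
Gronwall's inequality gives $|\log(|Y|^2+|Y'|^2)|\le1+\|Q\|_1$. The identity
$Y(0)+sY'(0)=Y(s)+\int_0^s(s-s')QY\,ds'$ gives $\sup|Y|\ge c/(1+\|Q\|_1)$.
With the bound on $Y'$ it follows that $\int_0^1|Y|^2\ge ce^{-C\|Q\|_1}$. Now
\[
1-|w|^2=\frac{-4\Im(\bar YY')}{|Y+iY'|^2},\qquad
-\frac{d}{ds}\Im(\bar YY')=|Y|^2\Im Q ,
\]
so $1-|M|\ge cb\,e^{-C\|Q\|_1}$ on the closed disc. Moreover $M'(w)$ is the
inverse square of the affine function $(Y+iY')(1)/(Y+iY')(0)$ of $w$, whose
modulus lies between $ce^{-C\|Q\|_1}$ and $Ce^{C\|Q\|_1}$. Hence
$|M^{(l)}|\le C_le^{C_l\|Q\|_1}$, and this bound needs only $\Im Q\ge0$. The
chain rule and $|\psi^{(l)}(w)|\le C_l(1-|w|)^{-l}\|\psi\|$, $l\ge1$, yield
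(\ref{smooth}).

Since $\partial_\theta^{-2}$ is trace class, the case $l=2$ bounds the trace
norm of $\mathcal C[Q]$. Moving the interior fixed point of $M$ to $w=0$ makes
$\mathcal C$ triangular with diagonal $\beta^n$, where $\beta$ is the
derivative at that point and $|\beta|<1$. If $2\Delta$ is the trace of the
transfer matrix of $Y''+QY=0$, whose eigenvalues are $\beta^{\pm1/2}$, we
obtain
\begin{equation}
\Phi[Q]:=1+2\tr\mathcal C[Q]=\frac{1+\beta}{1-\beta}
=\frac{\Delta}{\sqrt{\Delta^2-1}},\qquad \Re\Phi>0 .
\label{char}
\end{equation}

Next we average over the noise. The operator $S_t$ has the kernel
$\mathcal K_t(J,J')=\mathcal N_t(J,J')\,\EE\,\mathcal C[J(\cdot)]$. Here
\[
\mathcal N_t=\frac{e^{\gamma t/2}}{\sqrt{\pi\gamma\sinh\gamma t}}
\exp\Big\{-\frac{(J+J'-2I)^2\tanh\frac{\gamma t}2
+(J-J')^2\coth\frac{\gamma t}2}{2\gamma}\Big\}
\]
is Mehler's kernel of $e^{-tN}$, and the average is over the bridge
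\[
J(s)=I+(J-I)\frac{\sinh\gamma(t-s)}{\sinh\gamma t}
+(J'-I)\frac{\sinh\gamma s}{\sinh\gamma t}+B(s),
\]
where $B$ is a real centered Gaussian process of bounded variance that does
not depend on the end points. The kernel therefore extends holomorphically to
$\Im J,\Im J'>0$, continuously up to the boundary, with
$\|\mathcal K_t\|\le|\mathcal N_t|$. It defines bounded operators
$S_t^{bb'}$ from the line $\RR+ib'$ to the line $\RR+ib$, for $b,b'\ge0$.
Analytic continuation and Cauchy's theorem give
$S_t^{bb'}S_{t'}^{b'b''}=S_{t+t'}^{bb''}$.

Take $t\le1$ and $b=\sqrt t$. Then $S_t^{0b}$ and $S_t^{b0}$ are uniformly
bounded. The bridges in $S_t^{bb}$ have $\Im J(s)\ge cb$, so by
(\ref{smooth}) its Hilbert-Schmidt norm is at most $Ct^{-C}$. From
$S_{4t}=S_t^{0b}(S_t^{bb})^2S_t^{b0}$ we see that $S_t$ is trace class. The
spectrum $\Sigma_+$ of $L_+$ is thus discrete. It lies in $\Re\lambda\le0$
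because $\|S_t\|\le1$, and Weyl's inequality gives
\begin{equation}
\sum_{\lambda\in\Sigma_+}e^{t\Re\lambda}\le C(1+t^{-C}),\qquad t>0.
\label{count}
\end{equation}
All such sums count algebraic multiplicity.

An eigenfunction extends to $\Im J>0$ by
$\psi|_{\RR+ib}=e^{-\lambda}S_1^{b0}\psi$, with norms locally bounded in
$b\ge0$. The extension satisfies $\psi=e^{-\lambda}S_1^{bb}\psi$. By
(\ref{smooth}) and Cauchy's estimates, it is smooth on every line $\RR+ib$
with $b>0$, and all its derivatives decay rapidly in $\Re J$. Similarly
$S_3=S_1^{01}S_1^{11}S_1^{10}$ maps boundedly into $L^2(\RR;C^l)$ for every
$l$. On $\theta$-independent densities, the bounds on $M^{(l)}$ show that the
full evolution has a square integrable kernel with values in $C^l$. Thus
$e^{t\hat L}$ is compact for $t>3$, and using $\mathcal D$ in place of $L^2$
has not changed the eigenfunctions. The spectrum of $\hat L$ is
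\begin{equation}
\{-m\gamma:\ m\ge0\}\cup\Sigma_+\cup\overline{\Sigma_+},
\label{split}
\end{equation}
with multiplicities added.

The operator $L_+$ takes a familiar form after a Fourier transformation. The
formula $\partial_V\psi=i\int_0^\infty u(k)e^{ikV}dk$ maps $L^2(dk/k)$
unitarily onto $\mathcal D$. Writing $u=kv$ and $k=|x|^2$ identifies this
space with the radial functions $v\in L^2(\RR^4)$. Composition with $V+t$
becomes $e^{itk}$. Composition with $V/(1-tV)$ becomes $e^{itK}$, where
$K=-\frac14\nabla_x^2\ge0$. Both statements are checked on the total family
$v=e^{-a|x|^2}$, $\psi=1/(a-iV)$, $\Re a>0$. Splitting the flow into these two
steps converges for every continuous input. Dominated convergence in
$\mathcal K_t$ then gives, strongly,
\begin{equation}
S_t=\lim_{n\to\infty}\big(e^{itK/n}e^{itJk/n}e^{-tN/n}\big)^n .
\label{trotter}
\end{equation}
In particular, eigenfunctions are distributional solutions of the elliptic
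equation
\begin{equation}
\big(\lambda+N-iK-iJ|x|^2\big)v=0\qquad\text{on }\RR^4\times\RR .
\label{pde}
\end{equation}
Since $2\partial_\theta=i(K+|x|^2)$, smoothness in $\theta$ means that $v$ is
a Schwartz function of $x$. So $v(x,J+ib)$ is a Schwartz function on $\RR^5$
for every $b>0$. The rotation $k\to-ik$ formally turns $-L_+$ into
$K+N-J|x|^2$, a Hamiltonian with the cubic coupling of Barbanis
\cite{Barbanis}. In this language, (A) says that none of its resonances has
zero width.

We now prove (A). Let $A=-ik\partial_k$ be the self-adjoint generator of
dilations on $L^2(dk/k)$, so that $(e^{\alpha A}u)(k)=u(e^{-i\alpha}k)$, and
let $W=e^{\pi A/2}$. Let $f$ and $g$ have bounded spectral support for $A$.
Such vectors are dense and form a core for $W$. Conjugating by $t^{-iA}$ shows
that the matrix element of the $n$-th product in (\ref{trotter}) is
\[
F_n(t)=\big\langle\bar t^{\,-iA}g,\
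\big(e^{it^2K/n}e^{iJk/n}e^{-tN/n}\big)^n\,t^{-iA}f\big\rangle .
\]
All three factors remain contractions for $0\le\arg t\le\pi/2$. Hence $F_n$ is
bounded and holomorphic in this quadrant, and
$|F_n|\le\|W^{-1}g\|\|Wf\|$ on the imaginary axis. We turn the Laplace
integral of $F_n$ onto that axis, which continues it to $\Im\lambda<0$. For
$\Re\lambda>0$ the integrals converge to the resolvent, so Vitali's theorem
gives
\begin{equation}
|\langle g,(\lambda-L_+)^{-1}f\rangle|\le
\frac{\|W^{-1}g\|\,\|Wf\|}{|\Im\lambda|},\qquad \Im\lambda<0 .
\label{res}
\end{equation}
Therefore $\Sigma_+$ has no point below the real axis.

Suppose that $\lambda\in\Sigma_+$ is real. By (\ref{res}) the resolvent has a
simple pole there. Its residue, the finite rank eigenprojection $\Pi$,
satisfies $\|W\Pi f\|\le\|Wf\|$, first on our core and then on the whole
domain of $W$. By density, the range of $\Pi$ lies in that domain. A
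contractive projection is orthogonal, so every eigenfunction $u$ obeys
\[
\langle Wu,Wf\rangle=\langle Wu,W\Pi f\rangle=O(\|f\|).
\]
Since $W$ is self-adjoint, $u$ lies in the domain of $W^2$. In other words,
$u$ can be rotated onto every ray $\arg k=-\alpha$ with $0\le\alpha\le\pi$.

This forces $u=0$. The rotation $e^{\pi A/4}$ and the shift $J\to J+ib$ are
commuting positive operators, and $u$ is in the domain of both their squares.
By the Cauchy-Schwarz inequality, the rotated and shifted function $\tilde v$
is in $L^2(\RR^5)$ for every $b>0$. Continuing (\ref{pde}) analytically from
real dilations and translations, we find
\[
\Big[K-\tfrac14e^{i\pi/4}\gamma^2\partial_J^2+(b-iJ)|x|^2
+e^{i\pi/4}\big((J-I+ib)^2+\lambda-\tfrac12\gamma\big)\Big]\tilde v=0 .
\]
The derivative terms now have a positive definite real part. The potential has
real part at least $b|x|^2-C_b$. Pairing with $\phi^2\tilde v$, for a real
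Lipschitz function $\phi$ of compact support, gives the Agmon type estimate
\[
\int(b|x|^2-C_b)\,\phi^2|\tilde v|^2\le C\int|\nabla\phi|^2|\tilde v|^2 ,
\]
with $C$ independent of $b$. Removing the cut-off, we may take
$\phi=\min(e^{\delta|x|^2},\Lambda)$ with $\delta=c\sqrt b$, and let
$\Lambda\to\infty$. It follows that $e^{\delta|x|^2}\tilde v\in L^2$.

Consider the Hermite coefficients $u_m=\int\varphi_mu\,dJ$. Their integration
line can be moved to $\RR+ib$ for any $b$. Hence
$e^{\delta k}u_m(e^{-i\pi/4}k)\in L^2(dk/k)$ for every $\delta$. Now let
$h(V)=\int u_m(k)e^{ikV}dk$. Turning the path to $\arg k=-\alpha$ continues
$h$ to the half plane $\Im(e^{-i\alpha}V)>0$. The choice $\alpha=\pi/4$ shows
that $h$ is entire. The choices $\alpha=0$ and $\alpha=\pi$ show that
$|h(V)|\le C/|\Im V|$. Thus $|(V^2-\Lambda^2)h(V)|\le2C\Lambda$ on the circle
$|V|=\Lambda$, and so also inside it. Letting $\Lambda\to\infty$ gives $h=0$.
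Hence all $u_m$ vanish, a contradiction. We conclude that $\Sigma_+$ lies in
the open upper half plane. Together with (\ref{split}) this proves (A).

The proof of (B) is guided by a heuristic. A frozen input $J$ has the
eigenvalues $2in\sqrt J$, and holding the noise at $J$ costs a rate of about
$J^2$. The sum $2in\sqrt J-J^2$ is stationary at $J^{3/2}=in/2$, where
$\arg J=\pi/3$ and $\lambda=3J^2$. We make no use of this approximation, but we
shall pass the $J$-contour through its stationary point.

If (B) fails, there are eigenvalues in $\Sigma_+$ of the form
\[
\lambda=R^2(\epsilon-2+2\sqrt3\,i),\qquad R\to\infty,\qquad
0<\epsilon_0\le\epsilon\le2 .
\]
Write $j=s+i=|j|e^{i\vartheta}$ with $s\in\RR$ and $0<\vartheta<\pi$. We
restrict (\ref{pde}) to the manifold
\begin{equation}
J=Rj,\qquad x=\sqrt R\,e^{-i\chi\vartheta/4}\,y,\qquad y\in\RR^4 .
\label{manifold}
\end{equation}
Here $\chi(s,|y|)\in[0,1]$ is smooth, has compact support in $|s|<3$, and
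equals one where $s^2+|y|^2/2\le4$. By letting it decay slowly in $\log|y|$ we
arrange $|y||\nabla_y\chi|\le\delta$, with $\delta$ fixed below. Let
$\mathcal P$ be the restricted operator divided by $R^2$. We express it in the
derivatives $\xi=-\frac i2R^{-3/2}\nabla_y$ and
$\xi_0=-\frac i2\gamma R^{-2}\partial_s$. Its symbol is
\begin{equation}
p=\epsilon+(s+\sqrt3)(s-\sqrt3+2i)+\xi_0^2
-ie^{i\chi\vartheta/2}|\xi|^2-i|j|e^{i(1-\chi/2)\vartheta}|y|^2 ,
\label{symbol}
\end{equation}
up to terms of order at most two whose coefficients are $O(\delta)+o(1)$ on
compact sets as $R\to\infty$. The dependence of $x$ on $s$ is harmless,
because it changes $\xi_0$ only by $O(R^{-1/2})\xi$.

The symbol $p$ has no real zero. Concavity of the sine gives
$|j|\sin[(1-\chi/2)\vartheta]\ge\frac12$, so $\Re p\ge s^2-3+|y|^2/2$. This is
at least one wherever $s^2+|y|^2/2\ge4$. Elsewhere $\chi=1$, and the last two
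terms of (\ref{symbol}) add up to a nonnegative multiple of
$-ie^{i\vartheta/2}$. If $\Im p=0$ there, then $s+\sqrt3\ge0$. Using
$\tan(\vartheta/2)=|j|-s$, we obtain
\[
\Re p=\epsilon+\xi_0^2+(s+\sqrt3)\big(2\sqrt{s^2+1}-s-\sqrt3\big)
\ge\epsilon_0 ,
\]
because $s+\sqrt3\le2\sqrt{s^2+1}$. For $|s|\le4$, the last three terms of
(\ref{symbol}) lie in a fixed sector of opening less than $\pi$. So
$|p|\ge c(\xi_0^2+|\xi|^2+|y|^2)-C$ there. Treating the value of $\chi$ as one
more bounded parameter, compactness gives
\begin{equation}
|p|\ge c\,(1+\xi_0^2+|\xi|^2),\qquad |s|\le4,
\label{ell}
\end{equation}
with $c$ independent of the choice of $\chi$. We now fix $\delta\ll c$.

To carry the eigenfunction to (\ref{manifold}) we use Lemma 3.1 of \cite{SZ}.
It concerns a differential operator with holomorphic coefficients and a smooth
family of embedded maximally totally real manifolds that coincide outside a
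compact set. If the operator is elliptic on every manifold of the family, then
a solution of the homogeneous equation on the first continues holomorphically
along the family. We replace $\chi$ by $t\chi$, $0\le t\le1$. The coefficient
$-ie^{it\chi\vartheta/2}$ of $|\xi|^2$ stays in the closed fourth quadrant, so
ellipticity holds throughout for small $\delta$ and large $R$. We obtain a
smooth solution of $\mathcal P\tilde v=0$ that agrees with the rescaled
Schwartz function $v(x,J+iR)$ outside the support of $\chi$.

Freezing the coefficients in a fine partition of unity turns (\ref{ell}) into
the usual elliptic estimates. For large $R$, and on any fixed compact subset
of $|s|<4$, they give $\|f\|\le C\|\mathcal Pf\|$ for $f$ supported there.
They also bound the local norms of $\xi\tilde v$ and $\xi_0\tilde v$ by
$C\|\tilde v\|$. Choose a smooth $\phi$ of compact support in $|s|<4$ that
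equals one near the support of $\chi$. Then
$\|[\mathcal P,\phi]\tilde v\|=o(1)\|\tilde v\|$, and hence
$\|\phi\tilde v\|=o(1)\|\tilde v\|$. On the support of $1-\phi$ the variable
$x$ is real, and the potential of $\mathcal P$ has real part at least
$\frac12$. Integration by parts gives
\[
\|(1-\phi)\tilde v\|\le2\|\mathcal P(1-\phi)\tilde v\|=o(1)\|\tilde v\| .
\]
Thus $\tilde v=0$ for large $R$. Then $v$ vanishes on the part $|s|>3$ of the
line $J=Rj$, and so everywhere, since it is holomorphic in $J$. This proves
(B).

It remains to show that eigenvalues reach the edge. We derive this from the
small but positive probability of a very fast spike cycle. Let
$T(t)=\sum e^{\lambda_kt}$, summed over the whole spectrum (\ref{split}). By
Lidskii's theorem, $T=(1-e^{-\gamma t})^{-1}+2\Re\operatorname{Tr}S_t$. For
$t\le1$ and $b>0$, cyclicity of the trace gives
\[
\operatorname{Tr}S_t=\operatorname{Tr}\,(S_{t/2}^{bb})^2
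=\int_{\RR+ib}\tr\mathcal K_t(J,J)\,dJ .
\]
We add a constant $i\epsilon$ to the bridges, which by dominated convergence
changes nothing as $\epsilon\downarrow0$. The line can then be moved to $\RR$.
This produces the measure on closed paths with total mass
$(1-e^{-\gamma t})^{-1}$ and Gaussian action
$\int_0^t[\gamma^{-2}\dot J^2+(J-I)^2]\,ds$. Expand the rescaled path in
Fourier modes, $Q=E+q_t(s)$. The constant $E$ is independent of $q_t$ and has
the density $G_t$, where
\[
G_t(E)=\frac{e^{-(E-It^2)^2/t^3}}{\sqrt{\pi t^3}},\qquad
q_t(s)=\gamma t^{5/2}\sum_{l\ge1}
\frac{X_l\cos2\pi ls+X_l'\sin2\pi ls}{\sqrt{\gamma^2t^2+4\pi^2l^2}},
\]
and the $X_l,X_l'$ are independent standard normal variables. Put
$X^2=\sum(X_l^2+X_l'^2)/l^2$. Then $\EE e^{X^2/4}<\infty$. The function $q_t$
is holomorphic in $t$ for $|\arg t|\le\pi/4$, with
$\|q_t\|_2\le C|t|^{5/2}X$.

For real $q$, the function $\Re\Phi[E+q]$ is positive and harmonic in
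$\Im E>0$ by (\ref{char}). It therefore has a positive boundary measure
$\mu_q(dE)$. By the Poisson formula and (\ref{smooth}),
$\int(1+E^2)^{-1}d\mu_q\le Ce^{C\|q\|_2}$, and the same bound holds on the
lines $0<\Im E\le1$. We may thus let $\epsilon\downarrow0$ under the average:
\begin{equation}
(1-e^{-\gamma t})\,T(t)=\EE\int G_t(E)\,\mu_{q_t}(dE).
\label{trace}
\end{equation}

We need $\mu_q$ for small $q$. For complex $q$ with $\|q\|_2\le1$, Picard
iteration gives
$|\Delta-\cos\sqrt E|\le C\|q\|_2\,e^{|\Im\sqrt E|}$. Fix a small $\delta>0$.
By Rouch\'e's theorem, for small $q$ the function $\Delta^2-1$ has exactly one
zero $E_0(q)$ in $\Re E\le\pi^2-\delta$. This zero is holomorphic in $q$ and
is $O(\|q\|_2)$. In $\Re(E-E_0)<0$, the branch of $\Phi$ that tends to one at
$-\infty$ is jointly holomorphic, with $|\Phi|\le C(1+|E-E_0|^{-1/2})$. For
real $q$ it follows that $\mu_q$ has the density $\Phi$ below $E_0$ and no
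mass in $[E_0,\pi^2-\delta]$. At $q=0$ we have $\Phi=i\cot\sqrt E$, so $\mu_0$
has an atom of mass $2\pi^2$ at $E=\pi^2$. This is the input that produces
exactly one spike cycle. Since $\mu_q\to\mu_0$ vaguely as $q\to0$, the
interval $|E-\pi^2|<\delta$ has mass at least one for small real $q$.

The contribution of $E<E_0$ to (\ref{trace}) can be continued to complex
times. Given a large $r$, put $\rho=r^{-1/6}$ and let $\mathcal A$ be the
event $X\le r^{2/5}$. On $\mathcal A$ we have $\|q_t\|_2\le Cr^{-1/60}$ for
$|t|\le\rho$. For such $t$ with $|\arg t|\le\pi/4$, define
\[
T_r(t)=\frac{t^{3/2}}{1-e^{-\gamma t}}\,
\EE\Big[\mathbf 1_{\mathcal A}\int_0^\infty
(G_t\Phi)\big(E_0(q_t)-t^{3/2}s\big)\,ds\Big],
\]
where $\Phi$ is evaluated with $q_t$. Along this ray,
$|t^{3/2}G_t|\le C\exp(-s^2/2+C|t|^2X^2)$. So $T_r$ is holomorphic, and
$|T_r|\le C|t|^{-7/4}$ uniformly in large $r$. For real $t$, the difference
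$T-T_r$ comes from $E>\pi^2-\delta$ and from the complement of $\mathcal A$.
Since $\delta$ is arbitrary and $\mu_q$ is positive, as $r\to\infty$
\begin{equation}
T(t)-T_r(t)=e^{-(\pi^4+o(1))/t^3}+O\big(t^{-5/2}e^{-cr^{4/5}}\big)
\label{cycle}
\end{equation}
uniformly for $0<t\le\rho$.

We pass to the Laplace transform. Fix an integer $n$ much larger than the
exponent in (\ref{count}), and put
\[
H_r(\lambda)=\sum_k\frac{(n-1)!}{(\lambda-\lambda_k)^n}
-\int_0^{\rho e^{-i\pi/4}}t^{n-1}e^{-\lambda t}\,T_r(t)\,dt .
\]
The integral is uniformly bounded for $-\pi/4\le\arg\lambda\le3\pi/4$. For
$\Re\lambda>0$ the sum equals $\int_0^\infty t^{n-1}e^{-\lambda t}T\,dt$. Let
$|\arg\lambda|\le\pi/8$, with $|\lambda|$ comparable to $r$. Then both
integrals can be replaced by integrals over $[0,\rho]$, with an error
$O(e^{-cr\rho})=O(e^{-cr^{5/6}})$. This has two consequences. First, in that
region
\begin{equation}
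H_r(\bar\lambda)=\overline{H_r(\lambda)}+O(e^{-cr^{5/6}}).
\label{sym}
\end{equation}
Second, $\min_t(\lambda t+\pi^4/t^3)=c_0\lambda^{3/4}$ for $\lambda>0$, with
$c_0=4\pi/3^{3/4}$. Laplace's method and (\ref{cycle}) therefore give
\begin{equation}
U_r(\zeta):=r^{-3/4}\log|H_r(r\zeta)|\longrightarrow-c_0\zeta^{3/4}
\label{axis}
\end{equation}
locally uniformly for $\zeta>0$.

Suppose now that (C) fails along a sequence $r\to\infty$, with some
$\epsilon<\frac14$. Let $\Omega$ be the union of the sector
$-\pi/8<\arg\zeta<2\pi/3$ and the disc $|\zeta-e^{2\pi i/3}|<\epsilon$. By (B)
and our assumption, $|r\zeta-\lambda_k|\ge c(r+|\lambda_k|)$ on each compact
subset of $\Omega$ for large $r$. So $U_r$ is subharmonic there, and
$U_r\le o(1)$.

For $\pi/2<\alpha<2\pi/3$, we compare $U_r$ with the harmonic function
\[
-c_0|\zeta|^{3/4}\,\sin\tfrac34(\alpha-\arg\zeta)\big/\sin\tfrac34\alpha
\]
on the region $0\le\arg\zeta\le\alpha$, $1/\Lambda\le|\zeta|\le\Lambda$. On
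the two straight sides $U_r$ exceeds it by at most $o(1)$. On the inner and
outer arcs the excess is at most $C\Lambda^{\mp3/4}+o(1)$, and the outer arc
has harmonic measure $O(\Lambda^{-3/2})$. Let $r\to\infty$, then
$\Lambda\to\infty$, then $\alpha\to2\pi/3$. We obtain
\[
\limsup U_r(\zeta)\le-c_0\Re\zeta^{3/4}
\]
for $0\le\arg\zeta<2\pi/3$, and by (\ref{sym}) in the whole sector.

We apply the compactness theorem for subharmonic functions \cite{Hormander}. A
sequence that is locally bounded above and does not tend to $-\infty$ has a
subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $U$. The
limit satisfies $U\ge\limsup U_r$, with equality almost everywhere. In our
case $U\le0$ on $\Omega$. In the sector, $U+c_0\Re\zeta^{3/4}$ is nonpositive,
and by (\ref{axis}) it vanishes at $\zeta=1$. By the maximum principle it
vanishes throughout the sector. But $\Re\zeta^{3/4}=0$ at
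$\zeta=e^{2\pi i/3}$, so upper semicontinuity gives $U=0$ at this interior
point of $\Omega$. The maximum principle then forces $U\equiv0$, which
contradicts $U(1)=-c_0$. This proves (C).

Finally we compare with the LIF neuron, whose slow modes are purely
relaxational at low input \cite{Mattia,Falorsi}. Start an ensemble of
$\theta$-neurons from any density in our space whose $z$-marginal is
stationary, as it is after a step in $I_0$ or $\sigma$. Its difference from
the stationary density has zero $\theta$-average, so the tips are not excited.
By the smoothing property of $S_3$, the deviation $\nu(t+3)-\nu_0$ from the
stationary rate is a bounded linear functional of that difference at time $t$.
Its Laplace transform is therefore meromorphic, and by (A) it has no real
pole. Landau's theorem states that the Laplace transform of an eventually
nonnegative function is singular at its abscissa of convergence, if that is
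finite \cite{Widder}. Hence either $\nu(t)-\nu_0$ changes sign at arbitrarily
late times, or $\int^\infty e^{at}|\nu-\nu_0|\,dt<\infty$ for every $a$. We
have not excluded the second alternative. In neither case can the rate have
the one-signed exponential tail of a first order rate model.

In conclusion, for the $\theta$-neuron in Ornstein-Uhlenbeck noise we have
determined the real part of the spectrum and its outer edge at large
$|\lambda|$. The only real eigenvalues are those of the noise itself, so there
is no transition to overdamped modes at any input. The asymptotic opening
angle is $120^\circ$ for all parameters. It reflects the weight
$e^{-\pi^4/t^3}$ of a closed spike cycle of short duration $t$, whose Laplace
transform $e^{-c_0\lambda^{3/4}}$ ceases to decay at
$\arg\lambda=\pm2\pi/3$. The heuristic above also suggests
$\lambda_n\sim3(n/2)^{4/3}e^{\pm2\pi i/3}\kappa/\tau$ along each individual
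wedge, independently of $\tau_c$. That finer law is not proved here.

\begin{thebibliography}{99}
\bibitem{Mattia} M.~Mattia and P.~Del Giudice, Phys. Rev. E \textbf{66},
051917 (2002).
\bibitem{Falorsi} L.~Falorsi, G.~V.~Vinci, and M.~Mattia, \emph{Spectral
theory for population density dynamics of spiking neurons with
refractoriness}, arXiv:2607.20699.
\bibitem{NGW} B.~Naundorf, T.~Geisel, and F.~Wolf, \emph{The intrinsic time
scale of transient neuronal responses}, arXiv:physics/0307135.
\bibitem{EK} G.~B.~Ermentrout and N.~Kopell, SIAM J. Appl. Math. \textbf{46},
233 (1986).
\bibitem{BrunelLatham} N.~Brunel and P.~E.~Latham, Neural Comput.
\textbf{15}, 2281 (2003).
\bibitem{NGW2} B.~Naundorf, T.~Geisel, and F.~Wolf, J. Comput. Neurosci.
\textbf{18}, 297 (2005); arXiv:q-bio/0411042.
\bibitem{Franzen} J.~Franzen, L.~Ramlow, and B.~Lindner, J. Comput. Neurosci.
\textbf{51}, 107 (2023).
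\bibitem{Cusp} J.-P.~Eckmann and M.~Hairer, Commun. Math. Phys. \textbf{235},
233 (2003); F.~H\'erau and F.~Nier, Arch. Ration. Mech. Anal. \textbf{171},
151 (2004).
\bibitem{Marvel} S.~A.~Marvel, R.~E.~Mirollo, and S.~H.~Strogatz, Chaos
\textbf{19}, 043104 (2009).
\bibitem{CTT} A.~Comtet, C.~Texier, and Y.~Tourigny, \emph{Representation
theory and products of random matrices in $SL(2,\RR)$}, arXiv:1911.00117.
\bibitem{FL} H.~L.~Frisch and S.~P.~Lloyd, Phys. Rev. \textbf{120}, 1175
(1960).
\bibitem{ABC} J.~Aguilar and J.~M.~Combes, Commun. Math. Phys. \textbf{22},
269 (1971); E.~Balslev and J.~M.~Combes, \emph{ibid.} \textbf{22}, 280 (1971).
For cubic oscillators see E.~Caliceti, S.~Graffi, and M.~Maioli, \emph{ibid.}
\textbf{75}, 51 (1980).
\bibitem{Simon} B.~Simon, Math. Ann. \textbf{207}, 133 (1974).
\bibitem{SZ} J.~Sj\"ostrand and M.~Zworski, J. Amer. Math. Soc. \textbf{4},
729 (1991).
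\bibitem{SjTrace} J.~Sj\"ostrand, \emph{A trace formula and review of some
estimates for resonances}, in \emph{Microlocal Analysis and Spectral Theory}
(Kluwer, Dordrecht, 1997).
\bibitem{Barbanis} B.~Barbanis, Astron. J. \textbf{71}, 415 (1966).
\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial
Differential Operators I} (Springer, Berlin, 1990), Theorem 4.1.9.
\bibitem{Widder} D.~V.~Widder, \emph{The Laplace Transform} (Princeton
University Press, 1941), Chap.~II, Sec.~5.
\end{thebibliography}
\end{document}
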